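# THE BERNSTEIN–VON MISES THEOREM FOR THE PROPORTIONAL HAZARD MODEL WITH AN ARBITRARY BASELINE AND A SHARP MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

We prove the joint Bernstein–von Mises theorem for the regression coefficients and the baseline cumulative hazard function under neutral to the right priors, when the covariates have only a finite third moment. The true baseline may have infinitely many atoms and a singular part, and censoring may depend on the covariates. The exponent three is sharp. There is a covariate distribution with all moments of order less than three for which Cox's estimator has its usual normal limit, while the posterior does not contract at rate $n^{-1/2}$ for any prior in the class.

## 1. Introduction

The proportional hazard model of Cox [7] restricts neither the baseline distribution nor the distribution of the covariates. Its large sample theory restricts both. The standard results [1, 24] assume a continuous baseline and exponential moments such as $\mathrm E|Z|^2e^{\beta^TZ}<\infty$. The first assumption excludes tied survival times. The second excludes a lognormal or Pareto covariate with a positive coefficient.

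Bayesian analysis of the model with neutral to the right priors [9] goes back to Kalbfleisch [13] and Hjort [11], and the general posterior is due to Kim and Lee [16]. After the case without covariates was treated in [18], Kim [15] proved the joint Bernstein–von Mises theorem for the coefficients and the baseline cumulative hazard function (c.h.f.). He assumed bounded covariates and an absolutely continuous baseline. Later work covers competing risks [8], Gaussian process priors [5], histogram and wavelet priors [6, 21], and posteriors built on the partial likelihood [19]. To our knowledge, the existing theorems for the joint posterior in the Cox model all retain those two assumptions.

Less is known about ties. When failures occur on a finite grid, the model is parametric [22]. Baer [2] recently proved efficiency of the exact partial likelihood estimator in the variant of the model that is logistic at the atoms, when there are finitely many atoms. Kim [15] remarks that finitely many atoms can be handled separately. Infinitely many atoms pose a different problem. Each atom carries a nuisance parameter, and many may be observed only a few times, as in the problem of Neyman and Scott [20]. For Pitman–Yor priors, slowly decreasing atoms are known to invalidate the usual Bernstein–von Mises theorem [10].

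In this paper we remove the continuity assumption altogether and replace boundedness by $\mathrm E|Z|^3<\infty$. Under the same conditions we derive the sampling distribution of the maximum likelihood estimator, so the theorem has its usual consequences for credible sets. We then show that in dimension $p\ge2$ no moment of lower order suffices, even with an exponential baseline. As in [15], the dimension is fixed and follow-up ends at a finite time. Our limits hold in probability, whereas [15] obtains almost sure limits in its narrower setting.

The proof compares the posterior with a log-concave reference posterior, in which the logarithms of the jumps have a flat prior. This reference is a relative of the Bayesian bootstrap of [17], and the use of concavity follows [1, 12, 15]. The main difficulty is that its score is biased. We bound the bias by $N^{2/3}(n\mathrm E|Z|^3)^{1/3}$, where $N$ is an effective number of failure times at which the total risk drops appreciably. Three moments give $N=o(n^{1/4})$, which is exactly enough. The counterexample shows that this bias is real.

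Section 2 describes the priors and the posterior. Section 3 states the results, and Section 4 proves them from three lemmas. The lemmas are proved in the Appendix.

## 2. Neutral to the right processes as priors

Let $(X_i,C_i,Z_i)$, $i\le n$, be i.i.d., with $Z_i\in R^p$. The survival time $X_i$ and the censoring time $C_i\in[0,\tau]$ are conditionally independent given $Z_i$, and
$$\Pr(X_i>t\mid Z_i)=(1-F(t))^{\exp(\beta^TZ_i)}=\exp\{-e^{\beta^TZ_i}H(t)\},\qquad H=-\log(1-F).$$
The data $\mathcal D_n$ consist of $T_i=X_i\wedge C_i$, $\delta_i=1\{X_i\le C_i\}$ and $Z_i$. Put $f(y)=1-e^{-y}$. The c.h.f. $A$ of $F$ has the same continuous part as $H$, and it jumps by $f(y)$ where $H$ jumps by $y$.

A priori, $\beta$ has a probability density $\pi$. Independently, $H$ is a pure jump process with independent increments and Lévy measure
$$w_t(y)\,\frac{dy}{y}\,\kappa(dt),\qquad 0\le t\le\tau,\ y>0,\tag{1}$$
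where $\kappa$ is a finite measure with a positive Lebesgue density.

Define
$$D(t)=\{i:T_i=t,\ \delta_i=1\},\qquad R(t)=\{i:T_i\ge t\},\qquad R^+(t)=R(t)\setminus D(t).$$
Let $d_t=|D(t)|$ and $\mathcal T=\{t:d_t\ge1\}$. Put
$$S_t(\beta)=\sum_{j\in R^+(t)}e^{\beta^TZ_j},\qquad S_t^-(\beta)=\sum_{j\in R(t)}e^{\beta^TZ_j},\qquad L_t(\beta,y)=e^{-yS_t(\beta)}\prod_{j\in D(t)}f(ye^{\beta^TZ_j}).$$
The following result of [16] is Theorem 2.1 of [15] after the substitution $x=f(y)$. We always use this version of the posterior.

**Theorem 2.1.** (i) *Given $\beta$ and $\mathcal D_n$, the process $H$ has independent jumps $y_t$ at the times $t\in\mathcal T$, with densities proportional to $L_t(\beta,y)w_t(y)/y$. The rest of $H$ is an independent process with independent increments and Lévy measure $e^{-yS_t^-(\beta)}w_t(y)y^{-1}dy\,\kappa(dt)$.*

(ii) *The posterior density of $\beta$ is proportional to*
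$$\pi(\beta)e^{-\rho_n(\beta)}\prod_{t\in\mathcal T}\int_0^\infty L_t(\beta,y)w_t(y)\frac{dy}y,\qquad \rho_n(\beta)=\iint f(yS_t^-(\beta))\,w_t(y)\frac{dy}y\kappa(dt).$$

## 3. Main result

Let $\beta_0,F_0,H_0,A_0$ be the true parameters, and let $\Delta_t=H_0(t)-H_0(t-)$. We assume the following conditions.

(B1) $F_0(0)=0$, $F_0(\tau)<1$ and $\Pr(C_1=\tau)>0$.

(B2) $\mathrm E|Z_1|^3<\infty$.

(B3) The information matrix $I$ in (2) below is positive definite.

(B4) $\pi$ is continuous and positive at $\beta_0$.

Conditions (B1), (B3) and (B4) play the roles of (A2), (A4) and (A5) in [15]. Condition (B2) replaces boundedness, and there is no counterpart of the continuity condition (A1).

We center at the full maximum likelihood estimator [3, 14]. For fixed $\beta$, the likelihood is maximized by the step function $H$ with jumps $\hat y_t(\beta)=\arg\max_yL_t(\beta,y)$, $t\in\mathcal T$. Let $\hat A_\beta$ be its c.h.f. Let $\hat\beta$ maximize $\prod_{t\in\mathcal T}L_t(\beta,\hat y_t(\beta))$, and put $\hat A=\hat A_{\hat\beta}$.

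Write $r_i=e^{\beta_0^TZ_i}$ and $b(x)=x/(e^x-1)$, with $b(0)=1$. Define
$$s_k(t)=\mathrm E\big[1\{T_1\ge t\}\,r_1b(r_1\Delta_t)Z_1^{\otimes k}\big]\quad(k=0,1,2),\qquad e(t)=s_1(t)/s_0(t),$$
$$I=\int_0^\tau(s_2-s_0ee^T)\,dH_0,\qquad U_0(t)=\int_0^t\frac{\exp(-2\Delta_s)}{s_0(s)}dH_0(s),\qquad e_0(t)=\int_0^t\exp(-\Delta_s)e(s)\,dH_0(s).\tag{2}$$
Integrals include their upper endpoint. The $s_k(t)$ are finite when $H_0(t)>0$, and $\inf s_0>0$ by (B1). Since $xb(x)\le f(x)$, we have $\int(s_0+\operatorname{tr}s_2)\,dH_0\le1+\mathrm E|Z_1|^2$, so the quantities in (2) are finite.

A variable equal to $b(x)$ with probability $f(x)$, and to $-x$ otherwise, has mean $0$ and variance $xb(x)$. Hence
$$M_i(t)=\delta_ib(r_i\Delta_{T_i})1\{T_i\le t\}-r_i\int_0^t1\{i\in R^+(s)\}\,dH_0(s)$$
are orthogonal martingales with predictable variations $\int_0^t1\{i\in R(s)\}r_ib(r_i\Delta_s)\,dH_0(s)$. The filtration $\mathcal F_t$ is generated by all $(Z_i,C_i)$ and all $1\{X_i\le s\}$, $s\le t$. With $M=\sum_iM_i$, put
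$$\Gamma_n=\frac1{\sqrt n}\sum_i\int_0^\tau(Z_i-e)\,dM_i,\qquad \mathbb G_n(t)=\frac1{\sqrt n}\int_0^t\frac{\exp(-\Delta_s)}{s_0(s)}\,dM(s).$$

The prior (1) is required to satisfy two conditions.

(P1) The function $w$ is bounded, and $|w_t(y)-1|\le Cy^\alpha$ for all $t,y$ and some $\alpha\in(1/2,1]$.

(P2) If $\Delta_t>0$, then $w_t$ is continuous and positive at $\Delta_t$.

**Remark.** Every prior covered by [15] satisfies (P1). In the notation of that paper, take $\kappa(dt)=k(t)\lambda(t)\,dt$ and $w_t(y)=b(y)g_t(f(y))/k(t)$. Its condition (C1) makes $w$ bounded, and its condition (C2) gives the bound on $w-1$. Condition (P2) is empty when $F_0$ is continuous.

Theorems 3.1–3.3 assume (B1)–(B4), (P1) and (P2). We first treat the regression coefficients.

**Theorem 3.1.** *The estimator $\hat\beta$ exists with probability tending to one, and*
$$\sqrt n(\hat\beta-\beta_0)=I^{-1}\Gamma_n+o_P(1).$$
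*The total variation distance between the posterior distribution of $\sqrt n(\beta-\hat\beta)$ and $N(0,I^{-1})$ tends to zero in probability.*

Let $W$ be standard Brownian motion. Processes on $[0,\tau]$ carry the uniform norm, and $d_{BL}$ is the bounded Lipschitz distance, with outer expectations as in [25].

**Theorem 3.2.** *Uniformly on $[0,\tau]$,*
$$\sqrt n(\hat A-A_0)=\mathbb G_n-e_0^TI^{-1}\Gamma_n+o_P(1).$$
*For every $K<\infty$,*
$$\sup_{|x|\le K}d_{BL}\Big(\mathcal L\big(\sqrt n(A-\hat A)\mid\sqrt n(\beta-\hat\beta)=x,\mathcal D_n\big),\ \mathcal L\big(W(U_0)-e_0^Tx\big)\Big)\xrightarrow{P}0.$$

Together these give the main theorem.

**Theorem 3.3.** *Let $\mathbb X\sim N(0,I^{-1})$ be independent of $W$, and let $\mathcal N$ be the law of $(W(U_0)-e_0^T\mathbb X,\ \mathbb X)$. Then*
$$d_{BL}\Big(\mathcal L\big(\sqrt n(A-\hat A,\beta-\hat\beta)\mid\mathcal D_n\big),\mathcal N\Big)\xrightarrow{P}0
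\qquad\text{and}\qquad
\sqrt n(\hat A-A_0,\hat\beta-\beta_0)\xrightarrow{d}\mathcal N.$$
*If $F_0$ is continuous, $\hat\beta$ and $\hat A$ may be replaced by the estimators of Cox and Breslow.*

*Proof.* For the first assertion, integrate the conditional limit in Theorem 3.2 against the posterior of $\sqrt n(\beta-\hat\beta)$ and use Theorem 3.1.

For the second, each summand of $\mathbb G_n$ is a difference of two nondecreasing processes with square integrable endpoints. Such processes satisfy the central limit theorem in the uniform norm ([25], Example 2.11.16). The covariance of $\mathbb G_n$ is $U_0(s\wedge t)$, and that of $\Gamma_n$ is $I$. The two are uncorrelated because $s_1-s_0e=0$.

The last assertion is verified in Sections 4.1 and 4.2. □

The next theorem shows that (B2) cannot be weakened to a moment of lower order.

**Theorem 3.4.** *Let $p\ge2$, $\beta_0=(1,0,\dots,0)^T$, $H_0(t)=t$ and $C_i=\tau=1$. There are a covariate distribution and a sequence $n_l\to\infty$ with the following properties.*

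(i) *$\mathrm E|Z_1|^q<\infty$ for every $0<q<3$, condition* (B3) *holds, and Cox's estimator $\tilde\beta$ satisfies $\sqrt n(\tilde\beta-\beta_0)\xrightarrow dN(0,I^{-1})$.*

(ii) *For every prior satisfying* (B4) *and* (P1)*, and every $K<\infty$,*
$$\Pr\big(\sqrt n|\beta-\beta_0|\le K\mid\mathcal D_n\big)\xrightarrow P0\qquad\text{along }n=n_l.$$
*The same holds with $\tilde\beta$ or $\hat\beta$ in place of $\beta_0$.*

**Remark.** With ties, the centering used in [15] has to be changed. Suppose that $H_0$ consists of one jump $\Delta$, that $C_i=\tau$ and that $Z_i\in\{0,1\}$. The maximizer of the partial likelihood in [15] then tends to $\log\{f(e^{\beta_0}\Delta)/f(\Delta)\}$, which equals $\beta_0$ only if $\beta_0=0$.

In the following examples the scale function $c(t)$ is bounded away from $0$ and $\infty$ on $[0,\tau]$.

**Example 1** (Beta process). Here $w_t(y)=ye^{-c(t)y}/f(y)$. Condition (P1) holds with $\alpha=1$, and (P2) holds for every $F_0$. This includes Dirichlet processes whose base measure has a positive density and gives mass to $(\tau,\infty)$.

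**Example 2** (Gamma process). Here $w_t(y)=e^{-c(t)y}$, and again (P1) and (P2) hold for every $F_0$.

## 4. Proof of the main results

Constants $c,C$, and those implied by $\lesssim$, do not depend on $n$ or $t$. We may write $X_i=\inf\{t:r_iH_0(t)\ge\xi_i\}$, where the $\xi_i$ are standard exponential variables independent of the $(Z_i,C_i)$. Almost surely there are no ties off the atoms of $H_0$.

Apply the law of large numbers to the members of $R^+(\tau)$ whose covariates lie in a large fixed ball. With probability tending to one, this gives
$$S_t(\beta)\ge S_\tau(\beta)\ge cne^{-C|\beta-\beta_0|}\qquad\text{for all }\beta\text{ and }t\le\tau.\tag{3}$$
We work on this event. By (B2), $Z^*=\max_i|Z_i|=o_P(n^{1/3})$. *Locally uniformly* means uniformly over $\sqrt n|\beta-\beta_0|\le K$, for each $K$.

For $t\in\mathcal T$ we treat two functions together:
$$\ell_t(\beta)=\log\int_0^\infty L_t(\beta,y)\frac{dy}y\quad\text{(case B)},\qquad \ell_t(\beta)=\log\max_yL_t(\beta,y)\quad\text{(case M)}.$$
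In case B, $\langle\cdot\rangle$ denotes expectation under the probability measure $Q_t$ proportional to $L_t\,dy/y$. In case M it denotes evaluation at $\hat y_t$. Put
$$\omega_j=\langle b(r_jy)\rangle,\qquad \Omega_t=\sum_{j\in D(t)}\omega_j,\qquad \gamma_t(y)=\sum_{j\in D(t)}b(r_jy)-S_ty,$$
$$\vartheta_t=1-\frac{S_t}{S_t^-},\qquad [a]_t=\frac1{S_t}\sum_{j\in R^+(t)}r_ja_j.$$
These quantities are evaluated at $\beta_0$ unless another $\beta$ is indicated, in which case $r_j$ means $e^{\beta^TZ_j}$. Note that $\gamma_t=y\,\partial_y\log L_t$.

The function $b$ is convex and decreasing, with $b'(0)=-1/2$. Thus $v(x)=-xb'(x)$ satisfies $0\le v(x)\le1-b(x)\le x/2$.

**Lemma 1.** *Fix $t\in\mathcal T$ with $S_t>0$ and omit the index $t$. Regard the $\log r_j$, $j\in R$, as free variables, and let $\partial_a$ denote differentiation in the direction $a=(a_j)$. The following hold in both cases.*

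(i) *$\Omega=S\langle y\rangle$ and $0\le d-\Omega\le2d\vartheta$. For every $y_0\ge0$,*
$$S^2\langle(y-y_0)^2\rangle\le\gamma(y_0)^2+2\Omega,\qquad \Omega\le2(1+Sy_0+|\gamma(y_0)|).$$

(ii) *$\partial_a\ell=\sum_D\omega_j(a_j-[a])$, and for every real $u$,*
$$\Omega\,[(a-[a])^2]\le-\partial_a^2\ell\le\sum_D(1-\omega_j)(a_j-u)^2+\Omega\,[(a-u)^2].$$

(iii) *In case B, $\operatorname{Var}_Q(\partial_a\log L)\le\sum_Da_j^2+\Omega[a]^2$.*

If $F_0$ is continuous, direct differentiation shows that Cox's term $\ell_t=\log\vartheta_t$ satisfies (ii) with $\omega_j=\Omega_t=1-\vartheta_t$. We call this case C.

Next put $V_t=\Delta_tS_t$, $B_t=\sum_{D(t)}b(r_j\Delta_t)$ and
$$\bar\Omega_t=\min(d_t,\ 2+16V_t+2B_t),\qquad \mathcal E_t=\sum_{D(t)}(1+|Z_j|^2)+\bar\Omega_t[|Z|^2]_t.$$
On the ball $\mathbb B_n=\{\beta:Z^*|\beta-\beta_0|\le\log2\}$, each risk changes by a factor of at most two. Lemma 1 with $y_0=2\Delta_t$ and $u=0$ therefore gives, for $\beta\in\mathbb B_n$,
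$$\Omega_t(\beta)\le\bar\Omega_t,\qquad \|\nabla^2\ell_t(\beta)\|\le4\mathcal E_t,\qquad \operatorname{Var}_{Q_t(\beta)}(h^T\nabla_\beta\log L_t)\le4|h|^2\mathcal E_t.\tag{4}$$

For $\eta>0$, split $[0,\tau]$ into
$$\mathcal A_\eta=\{t:\Delta_t\ge\eta\},\qquad \mathcal C_\eta=\{t:\Delta_t=0,\ H_0(t)\ge\eta\},$$
and the remainder $\mathcal R_\eta$. The set $\mathcal A_\eta$ is finite. The probability $\varepsilon_\eta$ of a failure in $\mathcal R_\eta$ tends to $0$ with $\eta$, and
$$\max_{t\notin\mathcal A_\eta}d_t/n\le\varepsilon_\eta+o_P(1).\tag{5}$$
Call $Y_{n,\eta}$ *negligible* if $\lim_{\eta\to0}\limsup_n\Pr(|Y_{n,\eta}|>\varepsilon)=0$ for every $\varepsilon>0$.

**Lemma 2.** *We have $\sum_{\mathcal T}\mathcal E_t=O_P(n)$, and $n^{-1}\sum_{\mathcal T\cap\mathcal R_\eta}\mathcal E_t$ is negligible. If $F_0$ is continuous, $\mathrm E|Z_1|^2<\infty$ suffices for this.*

Finally, let $\Psi_t=\nabla\ell_t(\beta_0)$ for $t\in\mathcal T$, and $\Psi_t=0$ otherwise. Write $M_j\{t\}$ for the jump of $M_j$ at $t$, and put
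$$J_t=\sum_{R(t)}r_jb(r_j\Delta_t),\qquad c_t=\frac1{J_t}\sum_{R(t)}r_jb(r_j\Delta_t)Z_j,\qquad \Psi_t^*=\sum_{R(t)}(Z_j-c_t)M_j\{t\}.$$

**Lemma 3.** *We have $\sum_{\mathcal T}\vartheta_t=o_P(n^{1/4})$. In cases B and M, $\sum_t|\Psi_t-\Psi_t^*|=o_P(\sqrt n)$.*

### 4.1. Proof of Theorem 3.1

Let $\ell=\sum_{\mathcal T}\ell_t$, $\Psi=\sum_t\Psi_t$ and
$$\mathcal B_t(\beta)=\ell_t(\beta_0)+\Psi_t^T(\beta-\beta_0)-\ell_t(\beta),\qquad \mathcal B=\sum_{\mathcal T}\mathcal B_t.$$
By Lemma 1(ii), each $\ell_t$ is concave, so $\mathcal B_t\ge0$.

*Step 1: the sets $\mathcal C_\eta$ and $\mathcal A_\eta$.* If $t\in\mathcal C_\eta$ and $j\in R(t)$, then $r_j\le\xi_j/\eta$. Hence the $s_k$ are bounded on $\mathcal C_\eta$, and the uniform law of large numbers for monotone processes applies. Uniformly in $t\in\mathcal T\cap\mathcal C_\eta$, in probability,
$$S_t/n-s_0(t)\to0,\qquad [Z^{\otimes k}]_t-\frac{s_k(t)}{s_0(t)}\to0\ \ (k=1,2),\qquad \vartheta_t\to0,\qquad \Omega_t\to1.\tag{6}$$
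These limits hold locally uniformly because $Z^*=o_P(\sqrt n)$. For bounded measurable $\varphi$ we also have, uniformly in $s$,
$$\frac1n\sum_{t\in\mathcal T\cap\mathcal C_\eta,\ t\le s}\varphi(t)\xrightarrow P\int_{\mathcal C_\eta\cap[0,s]}\varphi s_0\,dH_0.\tag{7}$$

Now fix an atom $t$. With $x=r_j\Delta_t$, minus the second derivative of $\log L_t(\beta_0,\Delta_t)$ in $\log r_j$ equals $v(x)$ if $j\in D(t)$, and $x\le\xi_j$ if $j\in R^+(t)$. Its conditional mean is $xb(x)$. Since $v\circ\exp$ is Lipschitz and $Z^*=o_P(\sqrt n)$, Taylor's formula and the law of large numbers give
$$\log\frac{L_t(\beta_0+h/\sqrt n,\ \Delta_te^{u/\sqrt n})}{L_t(\beta_0,\Delta_t)}=h^T\Gamma_{n,t}-\tfrac12h^TI_th+\frac{u'M\{t\}}{\sqrt n}-\tfrac12\Delta_ts_0(t)u'^2+o_P(1),\tag{8}$$
uniformly for bounded $(h,u)$. Here $u'=u+h^Te(t)$, and $\Gamma_{n,t}$ and $I_t$ are the contributions of $t$ to $\Gamma_n$ and $I$.

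The left side of (8) is concave in $u$. For bounded $h$ it is therefore at most $O_P(1)-|u|$ for all $u$, so we may integrate or maximize over $u$. This yields
$$\mathcal B_t(\beta_0+h/\sqrt n)=h^T(\Psi_t/\sqrt n-\Gamma_{n,t})+\tfrac12h^TI_th+o_P(1).$$
Nonnegativity of $\mathcal B_t$ for small $h$ forces $\Psi_t/\sqrt n-\Gamma_{n,t}=o_P(1)$. Locally uniformly, we also obtain
$$\sqrt n\,\{\hat y_t(\beta_0+h/\sqrt n)-\Delta_t\}=\frac{M\{t\}}{\sqrt n\,s_0(t)}-\Delta_th^Te(t)+o_P(1),\tag{9}$$
$$\sqrt n(y-\hat y_t)\xrightarrow dN(0,\Delta_t/s_0(t))\quad\text{under }Q_t,\text{ with convergence of moments.}\tag{10}$$

*Step 2: the local expansion.* On $\mathcal C_\eta$, apply Lemma 1(ii) with $u=[a]$, together with (6) and (7). On $\mathcal A_\eta$ use Step 1, and on $\mathcal R_\eta$ use (4) and Lemma 2. Letting $\eta\to0$, we get
$$\mathcal B(\beta_0+h/\sqrt n)=\tfrac12h^TIh+o_P(1)\quad\text{locally uniformly.}\tag{11}$$

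By the definition of $c_t$, the continuous parts cancel in $\sum_i\int(Z_i-c_t)\,dM_i$, so this sum equals $\sum_t\Psi_t^*$. Consequently
$$\mathrm E\Big|n^{-1/2}\sum_t\Psi_t^*-\Gamma_n\Big|^2=\int_0^\tau\mathrm E\big[|c_t-e(t)|^2J_t/n\big]\,dH_0(t).$$
When $H_0(t)>0$, the variable in brackets tends to zero almost surely. It is at most
$$n^{-1}\sum_{R(t)}r_jb(r_j\Delta_t)|Z_j-e(t)|^2.$$
This average is uniformly integrable, and its mean is $H_0$-integrable in $t$. Dominated convergence gives
$$n^{-1/2}\sum_t\Psi_t^*=\Gamma_n+o_P(1).\tag{12}$$
By Lemma 3, (11) and (12), locally uniformly,
$$\ell(\beta_0+h/\sqrt n)-\ell(\beta_0)=h^T\Gamma_n-\tfrac12h^TIh+o_P(1).\tag{13}$$

The left side is concave. With probability tending to one, it is smaller on any fixed sphere about $I^{-1}\Gamma_n$ than at its center, so its maximizers exist and lie inside that sphere. In case M this proves the assertions about $\hat\beta$. In case C we have $\Psi_t=\Psi_t^*$, so Cox's estimator has the same expansion, without the use of Lemma 3.

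For the rest of this subsection we are in case B. Write $h=\beta-\beta_0$ and $\varpi(x)=\min(x^2,x)$.

*Step 3: a global bound.* We show that
$$\mathcal B(\beta)\ge cn\varpi(|h|)-O_P(1)\quad\text{uniformly in }\beta.\tag{14}$$

The subspaces $N_t=\{a:a^TZ_1\text{ is a.s. constant on }\{C_1\ge t\}\}$ increase with $t$. Choose $t_0$ with $H_0(t_0)>0$ for which $\dim N_{t_0}$ is minimal. Then $N_{t_0}\subset\ker I=\{0\}$. So, for a large constant $K_0$ and with probability tending to one,
$$\sum_{j\in R^+(t_0),\ |Z_j|\le K_0}(a^TZ_j+u)^2\ge cn(|a|^2+u^2)\quad\text{for all }a,u.\tag{15}$$

Suppose first that there is an atom $t\le t_0$. The function $(h,u)\mapsto\log L_t(\beta,\Delta_te^u)$ is concave and has gradient $O_P(\sqrt n)$ at $0$. By (15), its Hessian is at most $-cn$ times the identity on the unit ball. Its increment from $0$ is therefore at most
$$O_P(1)-cn\{\varpi(|h|)+\varpi(|u|)\}.$$
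Integrate over $u$. Since $\Psi_t=O_P(\sqrt n)$, and (8) gives $\ell_t(\beta_0)\ge\log L_t(\beta_0,\Delta_t)-\frac12\log n-O_P(1)$, the term $\mathcal B_t$ alone satisfies (14).

For the other case, define $k_t(h)=\log[\exp\{h^T(Z-[Z]_t)\}]_t\ge0$ for any $t\in\mathcal T$. The function $L_t(\beta,\cdot)$ is obtained from $L_t(\beta_0,\cdot)$ by adding to the log risks the vector
$$a_j=h^TZ_j\quad(j\in D(t)),\qquad a_j=h^T[Z]_t+k_t(h)\quad(j\in R^+(t)).\tag{16}$$
Concavity in this direction gives
$$\mathcal B_t(\beta)\ge\Omega_tk_t(h).\tag{17}$$
Suppose that $H_0$ is continuous on $[0,t_0]$, and take $\eta=H_0(t_0)/2$. By (6) and (7), there are at least $cn$ failure times $t\le t_0$ with $\Omega_t\ge1/2$, $S_t\le Cn$ and $|[Z]_t|\le C$. Now $e^x-1-x$ is nonnegative, and it is at least $cx^2$ on bounded sets. Thus (15) gives $e^{k_t(h)}-1\ge c|h|^2$ at these times, for $|h|\le1$. Convexity gives $k_t(h)\ge c\varpi(|h|)$ for all $h$, and (14) follows.

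*Step 4: the prior near $\beta_0$.* By Theorem 2.1, the posterior density is proportional to $\pi\exp(\ell+\mathcal W-\rho_n)$, where
$$\mathcal W(\beta)=\sum_{\mathcal T}\log\langle w_t\rangle_\beta.$$
Differentiating under the integral gives, for all $\beta$,
$$|\nabla\rho_n(\beta)|\le\|w\|_\infty\kappa([0,\tau])Z^*=o_P(\sqrt n).\tag{18}$$

By (P1) and Lemma 1(i) with $y_0=0$, we have $\langle(w_t-1)^2\rangle\lesssim(d_t/n)^{2\alpha}$ locally uniformly. By (5), the sum of these terms over $t\notin\mathcal A_\eta$ is $\lesssim\varepsilon_\eta^{2\alpha-1}+o_P(1)$. For $t\in\mathcal A_\eta$, (9), (10) and (P2) show that $w_t(y)\to w_t(\Delta_t)>0$ in $L_2(Q_t)$. Hence, locally uniformly and with probability tending to one,
$$\min_{\mathcal T}\langle w_t\rangle\ge c,\qquad \sum_{\mathcal T}\operatorname{Var}_{Q_t}(w_t)=o_P(1).\tag{19}$$
We have $\nabla\langle w_t\rangle=\operatorname{Cov}_{Q_t}(w_t,\nabla_\beta\log L_t)$. The Cauchy–Schwarz inequality, (4), (19) and Lemma 2 now give
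$$|\nabla\mathcal W(\beta)|=o_P(\sqrt n)\quad\text{locally uniformly.}\tag{20}$$

*Step 5: the prior away from $\beta_0$.* Let $\mathfrak h_t$ be the $L_2$ distance between the root densities of $Q_t(\beta)$ and $Q_t(\beta_0)$. Along a segment in direction $a$, the root density moves with speed $\frac12\operatorname{Var}(\partial_a\log L_t)^{1/2}$. Thus $\mathfrak h_t^2\le|h|^2\mathcal E_t$ for $\beta\in\mathbb B_n$, by (4).

For $\beta\notin\mathbb B_n$, use the segment (16). If $\vartheta_t\le1/4$, then $d_t\le2\Omega_t$. Lemma 1(iii), the bound $\mathfrak h_t^2\le2$ and (17) give
$$\mathfrak h_t^2\lesssim|h|^2\mathcal E_t+\min\{1,d_tk_t(h)^2\}\le|h|^2\mathcal E_t+d_tk_t(h)\lesssim|h|^2\mathcal E_t+\mathcal B_t(\beta).$$
By Lemma 3, only $o_P(n^{1/4})$ times have $\vartheta_t>1/4$. On the other hand, $n|h|^2\ge n^{1/3}$ off $\mathbb B_n$ with probability tending to one. Therefore, uniformly in all $\beta$,
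$$\sum_{\mathcal T}\mathfrak h_t^2\le O_P(1)\{n|h|^2+\mathcal B(\beta)\}.$$

Fix $K_1\ge1$. For $|h|\le K_1$, (P1) and (3) give $\sum\langle(w_t-1)^2\rangle_\beta\lesssim\sum\langle y_t\rangle_\beta\lesssim1$. Also,
$$|\langle w_t\rangle_\beta-\langle w_t\rangle_{\beta_0}|\le\mathfrak h_t\big\{\langle(w_t-1)^2\rangle_\beta^{1/2}+\langle(w_t-1)^2\rangle_{\beta_0}^{1/2}\big\}.$$
Using $\log x\le x-1$, (19) and the Cauchy–Schwarz inequality, we find
$$\mathcal W(\beta)-\mathcal W(\beta_0)\le C\Big(\sum\mathfrak h_t^2\Big)^{1/2}\le O_P(1)(1+\sqrt n|h|)+\tfrac12\mathcal B(\beta).$$
For every $\beta$, the left side is at most $C'n$ with $C'$ free of $K_1$, by (19) and the boundedness of $w$. If $K_1$ is large enough, (14) shows that the final bound also holds for $|h|>K_1$. With (14), (18) and $\Psi=O_P(\sqrt n)$, we conclude that uniformly in $\beta$,
$$(\ell+\mathcal W-\rho_n)(\beta)-(\ell+\mathcal W-\rho_n)(\beta_0)\le O_P(1)-cn\varpi(|h|).\tag{21}$$

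*Step 6: conclusion.* By (13), (18), (20) and (B4), the unnormalized posterior density of $x=\sqrt n(\beta-\beta_0)$ is
$$\pi(\beta_0)\exp\{x^T\Gamma_n-\tfrac12x^TIx+o_P(1)\},$$
uniformly on compact sets. Since $\pi$ is integrable and bounded near $\beta_0$, (21) bounds its integral over $|x|>K$ by
$$O_P(1)\Big\{\int_{|x|>K}e^{-c|x|^2}dx+n^{p/2}e^{-cn}\Big\}.$$
So the posterior of $x$ is within $o_P(1)$ of $N(I^{-1}\Gamma_n,I^{-1})$ in total variation. The expansion of $\hat\beta$ completes the proof. □

### 4.2. Proof of Theorem 3.2

We use twice the fact that, because the risk sets are nested,
$$\sum_{\mathcal T}\frac{\vartheta_t}{S_t}=\sum_{\mathcal T}\Big(\frac1{S_t}-\frac1{S_t^-}\Big)\le\frac1{S_\tau}\lesssim\frac1n\quad\text{locally uniformly.}\tag{22}$$

*Step 1: dependence of $\hat A_\beta$ on $\beta$.* Differentiate the equation $\gamma_t(\hat y_t)=0$. With $v_j=v(r_j\hat y_t)$ and the notation of case M,
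$$\nabla\hat y_t=-\frac{\Omega_t}{S_t}\cdot\frac{\sum_{D(t)}v_jZ_j+\Omega_t[Z]_t}{\sum_{D(t)}v_j+\Omega_t}.$$
Its norm is $\lesssim\mathcal E_t/n$ locally uniformly. On $\mathcal C_\eta$, (6) gives $n\nabla f(\hat y_t)+e(t)/s_0(t)\to0$ uniformly. Use (7) on $\mathcal C_\eta$, (9) on $\mathcal A_\eta$ and Lemma 2 on $\mathcal R_\eta$. Uniformly in time and in bounded $h$, we get
$$\sqrt n(\hat A_{\beta_0+h/\sqrt n}-\hat A_{\beta_0})=-e_0^Th+o_P(1).\tag{23}$$

*Step 2: expansion of $\hat A_{\beta_0}$.* Put $\hat y_t=0$ at atoms outside $\mathcal T$. We have $\gamma_t(\Delta_t)=M\{t\}$ and $S_t\le-\gamma_t'\le S_t^-$. By the mean value theorem,
$$|\hat y_t-\Delta_t|\le\frac{|M\{t\}|}{S_t},\qquad \Big|\hat y_t-\Delta_t-\frac{M\{t\}}{S_t^-}\Big|\le|M\{t\}|\frac{\vartheta_t}{S_t}.$$
At an atom, $\mathrm EM\{t\}^2=ns_0(t)\Delta_t$. At any other failure time, $M\{t\}=1$. Hence $\sum_t(\hat y_t-\Delta_t)^2=O_P(1/n)$, and $n^{-1/2}\max_{t\notin\mathcal A_\eta}|M\{t\}|$ is negligible.

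By (22) and Taylor's formula for $f$, the contribution of $\mathcal A_\eta^c$ to $\sqrt n(\hat A_{\beta_0}-A_0)(s)$ is, up to a uniformly negligible error,
$$\sqrt n\int_{[0,s]\setminus\mathcal A_\eta}\exp(-\Delta_t)\,\frac{dM(t)}{S_t^-}.$$
By (3) we may replace $n/S_t^-$ by $(n/S_t^-)\wedge C$, for a large constant $C\ge\sup1/s_0$. The difference from the corresponding part of $\mathbb G_n$ is then a martingale with second moment at most
$$\int_{\mathcal A_\eta^c}\mathrm E\Big[\Big(\frac n{S_t^-}\wedge C-\frac1{s_0(t)}\Big)^2\frac{J_t}n\Big]dH_0(t).$$
The integrand is at most $C^2s_0(t)$. Off the atoms it tends to zero, since there $S_t^-/n=J_t/n\to s_0(t)$ in $L_1$. Doob's inequality shows that the difference is uniformly negligible.

Using (9) on $\mathcal A_\eta$, we obtain $\sqrt n(\hat A_{\beta_0}-A_0)=\mathbb G_n+o_P(1)$. With (23) and Theorem 3.1, this proves the first assertion.

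If $F_0$ is continuous, then $1/S_t^-\le\hat y_t\le1/S_t$. By (22), $\hat A_\beta$ differs from Breslow's estimator $\sum_{t\in\mathcal T,\,t\le\cdot}1/S_t^-(\beta)$ by $O_P(1/n)$, locally uniformly. Together with (23) and case C of (13), this verifies the last assertion of Theorem 3.3.

*Step 3: reduction of the conditional posterior.* By (23), it remains to show that given $\beta$, the process $\sqrt n(A-\hat A_\beta)$ converges to $W(U_0)$ locally uniformly.

By Theorem 2.1(i), the jumps outside $\mathcal T$ have total mean at most $\|w\|_\infty\kappa([0,\tau])/S_\tau\lesssim1/n$, so they may be ignored. The law of $(y_t)_{t\in\mathcal T}$ has density $\prod_tw_t(y_t)/\langle w_t\rangle$ with respect to $\bigotimes_tQ_t$. By (19), the second moment of this density tends to $1$. We may therefore work under $\bigotimes_tQ_t$.

Lemma 1(i) gives $\langle(y-\hat y_t)^2\rangle\le2d_t/S_t^2$ and
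$$S_t(\langle y\rangle-\hat y_t)=\sum_{D(t)}\langle b(r_jy)-b(r_j\hat y_t)\rangle.$$
Since $|b'|\le1/2$, it follows that
$$|\langle y\rangle-\hat y_t|\le\min\Big(1,\frac{S_t^--S_t}{2S_t}\Big)\frac{\sqrt{2d_t}}{S_t}\le2\sqrt{2d_t}\,\frac{\vartheta_t}{S_t}.$$
Moreover, $|\langle f(y)\rangle-f(\hat y_t)|\le|\langle y\rangle-\hat y_t|+d_t/S_t^2$. Apply (5) and (22) off $\mathcal A_\eta$, and (10) on $\mathcal A_\eta$. This gives
$$\sqrt n\sum_{\mathcal T}|\langle f(y_t)\rangle-f(\hat y_t)|=o_P(1).$$

*Step 4: the Gaussian limit.* Consider the partial sums, in time order, of the independent variables $\sqrt n\{f(y_t)-\langle f(y_t)\rangle\}$.

The terms in $\mathcal R_\eta$ have total variance $\lesssim\sum_{\mathcal R_\eta}d_t/n$. By Kolmogorov's inequality, their contribution is uniformly negligible. The same is true of the part of $W(U_0)$ carried by $\mathcal R_\eta$.

Each of the finitely many terms in $\mathcal A_\eta$ converges to $N(0,e^{-2\Delta_t}\Delta_t/s_0(t))$, by (10).

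For $t\in\mathcal T\cap\mathcal C_\eta$, the variable $S_ty_t$ has density proportional to $e^{-x}f(ax)/(ax)$, where $a=\vartheta_t/(1-\vartheta_t)\to0$. Hence $n^2\operatorname{Var}f(y_t)-s_0(t)^{-2}\to0$ and $\langle f(y_t)^4\rangle\lesssim n^{-4}$, uniformly. Lyapunov's condition holds. By (7), the variance function converges uniformly to the continuous function $\int_{\mathcal C_\eta\cap[0,\cdot]}dH_0/s_0$. The functional central limit theorem for triangular arrays gives convergence in the uniform norm to the Gaussian martingale with this variance function.

The three parts are independent, and all the estimates are locally uniform. Letting $\eta\to0$ completes the proof. □

### 4.3. Proof of Theorem 3.4

Choose even integers $K_l$ with $K_1$ large and $K_{l+1}\ge\exp(K_l^2)$. Put
$$G_l=(\log K_l)^2,\qquad n_l=\lfloor K_l^4/G_l^4\rfloor.$$
We omit the index $l$ when it is fixed. Block $l$ consists of points $z_1,\dots,z_K\in R^p$, defined by $z_0=0$ and
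$$z_k-z_{k-1}=\begin{cases}(2G,-K,0,\dots,0)^T,&k\text{ odd},\\(G,K,0,\dots,0)^T,&k\text{ even}.\end{cases}$$
Give each point of block $l$ probability $G_l/n_l$, and spread the remaining mass uniformly on $[0,1]^p$.

The uniform component ensures (B3). Since $|z_k|\le3KG$, block $l$ contributes $\lesssim K_l^{q-3}G_l^{q+5}$ to $\mathrm E|Z_1|^q$. This is summable for $q<3$.

The proofs of (11), (12), (18) and (20) used (B2) only through Lemma 2 and the finiteness of $\mathrm E|Z_1|^2$, which implies $Z^*=o_P(\sqrt n)$. They therefore remain valid here. In particular, case C gives (i).

Now let $n=n_l$. The following events have probability tending to one.

- No later block is sampled, by the growth of $K_l$.
- Every point of block $l$ is sampled, since $Ke^{-G}\to0$.
- The subjects in block $l$ fail before $\tau$, before all other subjects, and in decreasing order of $k$.

To see the last claim, note that all other sampled covariates have norm at most $\log K$. Each relevant pair of subjects thus has risk ratio at least $e^G$, and $n^2e^{-G}\to0$.

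If subject $i$ fails at time $t$, then
$$\Psi_t-\Psi_t^*=\{\omega_i-(1-\vartheta_t)\}(Z_i-[Z]_t),\qquad|\omega_i-(1-\vartheta_t)|\le2\vartheta_t.\tag{24}$$
Put $\theta=\log(r_i/S_t)$. In case B, Frullani's integral gives $\ell_t=\log\log(1+e^\theta)$, so $\omega_i=\vartheta_t/\log(1+e^\theta)$. In case M, $\omega_i=e^{-\theta}\log(1+e^\theta)$. We distinguish three kinds of failures.

(a) Suppose that $Z_i=z_k$ and another subject at $z_k$ is still alive. Then $|Z_i-[Z]_t|\lesssim nKGe^{-G}$. These terms of (24) sum to $o(1)$.

(b) Suppose that $i$ is the last subject at $z_1$, or lies outside block $l$. Then $|Z_i-[Z]_t|\lesssim K$. Since $\vartheta_t\le\log(S_t^-/S_t)$, the $\vartheta_t$ at these times sum to at most $1+\log(nK/S_\tau)\lesssim\log K$. These terms sum to $O(K\log K)=o(\sqrt n)$.

(c) Suppose that $i$ is the last subject at $z_k$, where $k\ge2$. Then $[Z]_t=z_{k-1}+o(1)$. Also, $\theta$ equals $2G$ for odd $k$ and $G$ for even $k$, up to an error $O(\log n)=o(G)$. In case M these terms sum to $o(1)$. In case B, $\omega_i-(1-\vartheta_t)=(1+o(1))/\theta$ uniformly, so their second coordinates sum to
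$$(1+o(1))\frac K2\Big(\frac KG-\frac K{2G}\Big)=(1+o(1))\frac{G\sqrt n}4.$$

Thus (13) holds along $n_l$ in case M, and $\sqrt n(\hat\beta-\beta_0)=O_P(1)$. In case B, by (12), the second coordinate of $\Psi/\sqrt n$ is $(1+o_P(1))G/4$.

Shift $\beta$ by $n^{-1/2}$ in the second coordinate. By (11), (18), (20) and (B4), this multiplies the posterior density by $\exp\{(1+o_P(1))G/4\}$, locally uniformly. Hence any ball about $\beta_0$ of radius $O(n^{-1/2})$ has posterior mass at most $\exp\{-(1+o_P(1))G/4\}\to0$. Since $\tilde\beta$ and $\hat\beta$ are within $O_P(n^{-1/2})$ of $\beta_0$, (ii) follows. □

## APPENDIX: PROOF OF LEMMAS IN SECTION 4

**Proof of Lemma 1.** Put $\Phi(u)=-\log L(e^u)$. With $y=e^u$, we have $-\Phi'=\gamma(y)$ and $\Phi''=\sum_Dv(r_jy)+Sy$. In case B, integration by parts gives
$$\langle\gamma\rangle=0,\qquad-\langle(y-y_0)\gamma\rangle=\langle y\rangle.$$
In case M both left sides vanish. Hence $\Omega=S\langle y\rangle\le d$. Since $1-b(x)\le x/2$,
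$$d-\Omega\le d\min\{1,(S^--S)/(2S)\}\le2d\vartheta.$$

Next, $(y-y_0)(\gamma(y_0)-\gamma(y))\ge S(y-y_0)^2$. So $x=S\langle(y-y_0)^2\rangle^{1/2}$ satisfies $x^2\le|\gamma(y_0)|x+\Omega$, whence $x^2\le\gamma(y_0)^2+2\Omega$. It follows that
$$\Omega\le Sy_0+x\le Sy_0+|\gamma(y_0)|+1+\Omega/2.$$
This proves (i).

We have $\partial_a\log L=\sum_Da_jb(r_jy)-[a]Sy$ and $\partial_a\ell=\langle\partial_a\log L\rangle$. Differentiating again,
$$-\partial_a^2\ell=\sum_Da_j^2\langle v(r_jy)\rangle+\Omega[a^2]-\Upsilon.$$
Here $\Upsilon=\operatorname{Var}_Q(\partial_a\log L)$ in case B, and $\Upsilon=\langle(\partial_u\partial_a\log L)^2/\Phi''\rangle$ in case M. The Brascamp–Lieb inequality [4] states that $\operatorname{Var}\varphi\le\mathrm E(\varphi'^2/\Phi'')$ under a density proportional to $e^{-\Phi}$ with $\Phi''>0$. Combined with the Cauchy–Schwarz inequality, it gives in both cases
$$0\le\Upsilon\le\sum_Da_j^2\langle v(r_jy)\rangle+\Omega[a]^2.$$
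Since $v\le1-b$, this proves (iii), and (ii) with $u=0$. Finally, $\ell$ is unchanged when all risks are multiplied by a common factor, so any constant may be subtracted from $a$. □

Weighted averages over the risk sets need not converge when $\mathrm Er_1=\infty$. The following lemma controls their sum.

**Lemma A.1.** *For every measurable $\varphi\ge0$,*
$$\mathrm E\sum_{t\in\mathcal T,\ S_t>0}[\varphi(Z)]_t\le n\,\mathrm E\varphi(Z_1).$$

*Proof.* Let $t_1<t_2<\cdots$ be the times in the sum, and let $j_k$ minimize $\xi_j/r_j$ over $R^+(t_k)$. Given $\mathcal F_{t_k}$, the variables $\xi_j/r_j-H_0(t_k)$, $j\in R^+(t_k)$, are independent exponentials with rates $r_j$. Hence $\mathrm E(\varphi(Z_{j_k})\mid\mathcal F_{t_k})=[\varphi(Z)]_{t_k}$.

If $k<l$, then $R^+(t_k)$ contains the nonempty set $D(t_l)$. Therefore $\xi_{j_k}/r_{j_k}\le H_0(t_l)<\xi_{j_l}/r_{j_l}$. The $j_k$ are thus distinct, and $\sum_k\varphi(Z_{j_k})\le\sum_i\varphi(Z_i)$. □

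We now fix notation for a single atom $t$. Condition on $\mathcal F_{t-}$ and omit $t$. For $j\in R$, put $x_j=r_j\Delta$, $q_j=e^{-x_j}$ and $p_j=1-q_j$. The indicators $\chi_j=1\{j\in D\}$ are independent with means $p_j$. Put
$$m=\sum p_j,\qquad\lambda=\sum x_jq_j,\qquad\mu=\sum x_jb(x_j),\qquad x^*=\max x_j,\qquad\Lambda=\log(2+m).$$
Then $\mathrm Ed=m$, $\mathrm EV=\mathrm EB=\lambda$ and $\lambda\le\mu\le m$.

If $x_j>2\Lambda$, then $x_j^kq_j\lesssim p_j/(2+m)$. Hence $\sum x_j^kq_j\lesssim\Lambda^{k-1}(1+\lambda)$ for each fixed $k\ge1$. Rosenthal's inequality [23] states that
$$\mathrm E\Big|\sum Y_j\Big|^k\lesssim\sum\mathrm E|Y_j|^k+\Big(\sum\mathrm EY_j^2\Big)^{k/2}$$
for independent centered $Y_j$ and $k\ge2$. Using also $b(x)\le(1+x)e^{-x}$, we obtain
$$\|V-\lambda\|_k+\|B-\lambda\|_k\lesssim\Lambda(1+\lambda)^{1/2},\qquad\mu\lesssim\Lambda(1+\lambda).\tag{25}$$

**Proof of Lemma 2.** Let $Y_t=(\bar\Omega_t-20V_t)_+$. At an atom, put $Y'=(B-\lambda)-2(V-\lambda)$. Then
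$$Y_t\le2+2(Y'-\lambda)_+\lesssim1+Y'^2/(1+\lambda).$$
If $m\ge1$, (25) gives $\mathrm EY_t^6\lesssim\Lambda^{12}\lesssim m$. If $m<1$, then $\mathrm EY_t^6\le\mathrm Ed^6\lesssim m$. Off the atoms, $Y_t\le1$. Thus, unconditionally, $\mathrm E\sum_{\mathcal T}Y_t^6\lesssim n$.

Since $x_jq_j\le p_j$, we also have $\mathrm E\sum_tV_t[\varphi(Z)]_t\le n\mathrm E\varphi(Z_1)$. By Hölder's inequality and Lemma A.1,
$$\sum\bar\Omega_t[|Z|^{5/2}]_t\le20\sum V_t[|Z|^{5/2}]_t+\Big(\sum Y_t^6\Big)^{1/6}\Big(\sum[|Z|^3]_t\Big)^{5/6}=O_P(n).\tag{26}$$

For $\mathcal J\subset\mathcal T$ and $K>0$,
$$\sum_{\mathcal J}\mathcal E_t\le(1+2K^2)\sum_{\mathcal J}d_t+\sum_i|Z_i|^21\{|Z_i|>K\}+\sum_{\mathcal T}\bar\Omega_t[|Z|^21\{|Z|>K\}]_t.$$
After division by $n$, the last two terms are bounded in probability, and they are small in probability for large $K$, uniformly in large $n$. For the last term this follows from (26). When $F_0$ is continuous, $\bar\Omega_t=1$, and it follows from Lemma A.1 with two moments. Taking $\mathcal J=\mathcal T$ and $\mathcal J=\mathcal T\cap\mathcal R_\eta$ proves the lemma. □

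For Lemma 3, define
$$\Xi_t^3=\sum_{D(t)}|Z_j|^3+1\{d_t\ge1,\ S_t>0\}[|Z|^3]_t.$$
By Lemma A.1,
$$\mathrm E\sum_t\Xi_t^3\le2n\mathrm E|Z_1|^3.\tag{27}$$
At an atom, put $\sigma_t^3=\mathrm E(\Xi_t^3\mid\mathcal F_{t-})$ and $\psi_t=(x^*\wedge1)(2+m)^{3/14}$, with $\psi_t=0$ if $R(t)$ is empty.

**Lemma A.2.** *At every atom, in cases B and M,*
$$\mathrm E\big(|\Psi_t-\Psi_t^*|1\{S_t>0\}\mid\mathcal F_{t-}\big)\lesssim\psi_t^{2/3}\sigma_t.$$

*Proof.* All expectations are conditional on $\mathcal F_{t-}$, and $\Psi$ is considered only on $\{S>0\}$. Put $a_j=Z_j-c_t$, $z=y/\Delta$ and $\zeta=\langle(z-1)^2\rangle$. If $d=0$, set $z=0$ and $\Omega=0$. Lemma 1 gives
$$V^2\zeta\le(B-V)^2+2\Omega,\qquad\Omega\lesssim1+V+B,\qquad|\Psi|\le2\min(d,1+\Omega)\,\Xi.\tag{28}$$

We have
$$\Psi-\Psi^*=\sum_Da_j(\omega_j-b(x_j))-\langle z-1\rangle\sum_{R^+}x_ja_j.$$
Use $\sum_Rx_jb(x_j)a_j=0$ and the identity $p_j(1+b'(x_j))=1-b(x_j)$. They give
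$$\Psi-\Psi^*=\sum_Da_j\langle\varrho(x_j,z)\rangle+\langle z-1\rangle\Theta,\tag{29}$$
where
$$\varrho(x,z)=b(xz)-b(x)-(z-1)xb'(x)\ge0,\qquad\Theta=\sum_Ra_j(\chi_j-p_j)x_j(1+b'(x_j)).$$
Since $x_j^2p_jq_j=p_j^2x_jb(x_j)$ and $\sum x_jb(x_j)|Z_j|^3\le\sigma^3$, Hölder's inequality gives
$$|c_t|\le\mu^{-1/3}\sigma,\qquad\|\Psi^*\|_2\le\mu^{1/6}\sigma,\qquad\|\Theta\|_2\le(x^*\wedge1)\mu^{1/6}\sigma.\tag{30}$$

*Case 1: $x^*\le1/16$.* Here $\mu$, $m$ and $\sum x_j$ are comparable, $x^*\lesssim m$, and $\sum p_j|a_j|^3\lesssim\sigma^3$. Let $\mathcal G=\{d\le m/(2x^*)\}$.

On $\mathcal G$ we have $V\ge m/2$, so $\zeta\lesssim\{(B-V)^2+d\}/m^2$. The variable $B-V$ is a sum of independent centered terms, each bounded by $1$, with total variance $\mu$. Hence
$$\mathrm E(\zeta;\mathcal G)\lesssim1/m,\qquad\mathrm E(\chi_j\zeta;\mathcal G)\lesssim p_j(1+m)/m^2.$$
Since $\varrho(x,z)\lesssim x^2(z-1)^2$, (29) and (30) yield
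$$\mathrm E(|\Psi-\Psi^*|;\mathcal G)\lesssim\{x^{*2}(1+m)m^{-4/3}+x^*m^{-1/3}\}\sigma\lesssim(x^*)^{2/3}\sigma.$$

Off $\mathcal G$ we have $d\ge\max(1,m)$, and so
$$|\Psi|+|\Psi^*|\lesssim d\Big\{\Xi+\Big(\sum_D|a_j|^3\Big)^{1/3}+\sigma\Big\}.$$
The factor in braces has $L_3$ norm $\lesssim\sigma$. By Hölder's inequality, it suffices to show that $\mathrm E(d^{3/2};\mathcal G^c)\lesssim x^*$. If $m\le1$, this expectation is at most $(2x^*/m)\mathrm Ed^3\lesssim x^*$. If $m>1$, it is
$$\lesssim e^{-m/(4x^*)}\mathrm Ee^d\le e^{2m-m/(4x^*)}\le e^{-1/(8x^*)}\lesssim x^*.$$

In the other two cases, the required bound is $(2+m)^{1/7}\sigma$.

*Case 2: $x^*>1/16$ and $\lambda\le(2+m)^{1/8}$.* By (25), (28) and (30),
$$\mathrm E|\Psi|+\mathrm E|\Psi^*|\lesssim\{\|1+V+B\|_{3/2}+\mu^{1/6}\}\sigma\lesssim\Lambda(1+\lambda)\sigma\lesssim(2+m)^{1/7}\sigma.$$

*Case 3: $x^*>1/16$ and $\lambda>(2+m)^{1/8}$.* Now let $\mathcal G=\{|V-\lambda|+|B-\lambda|\le\lambda/50\}$. By (25) with $k$ large, $\Pr(\mathcal G^c)\lesssim(2+m)^{-2}$. Since $\|\Psi\|_2+\|\Psi^*\|_2\lesssim(2+m)\sigma$, the event $\mathcal G^c$ contributes $\lesssim\sigma$.

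By (25) and (28), $\|\zeta1_{\mathcal G}\|_2\lesssim\Lambda^2/\lambda$. The second term of (29) therefore contributes $\lesssim\Lambda\lambda^{-1/2}\mu^{1/6}\sigma\lesssim\Lambda^{7/6}\sigma$.

On $\mathcal G$, for $z\le19/20$,
$$\gamma(\Delta z)\ge B-V+V/20\ge\lambda/40.$$
In case M this forces $z>19/20$. In case B, $\gamma(\Delta z)$ is the logarithmic derivative of the density of $\log z$, and a shift by $\log(19/18)$ gives $Q(z<9/10)\le e^{-c\lambda}\lesssim(2+m)^{-1}$.

For $z<9/10$ we have $\varrho\le1$. For $z\ge9/10$, the bounds $b''(x)\lesssim(1+x)e^{-x}$ and $b(x)\ge e^{-x}$ give $\varrho(x,z)\lesssim(z-1)^2b(x)^{5/6}$. On $\mathcal G$, the first term of (29) thus has norm
$$\lesssim\zeta\sum_D|a_j|b(x_j)^{5/6}+(2+m)^{-1}\sum_D|a_j|.$$
The second summand has mean $\lesssim\sigma$. For the first, Hölder's inequality and (30) give, on $\mathcal G$,
$$\sum_D|a_j|b(x_j)^{5/6}\le B^{2/3}\Xi+|c_t|B^{5/6}d^{1/6}\lesssim\lambda^{2/3}\Xi+\lambda^{1/2}d^{1/6}\sigma.$$
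Its contribution is therefore
$$\lesssim\Lambda^2(\lambda^{-1/3}+\lambda^{-1/2}m^{1/6})\sigma\lesssim\Lambda^2(2+m)^{5/48}\sigma.$$
Since $5/48<1/7$, the proof is complete. □

**Proof of Lemma 3.** Put $u_k=e^{-k}H_0(\tau)$, and say that $t$ has *level* $k\ge0$ if $u_{k+1}<H_0(t)\le u_k$. Let
$$\nu_k=\Pr(X_1\le\tau,\ X_1\text{ has level }k)+\mathrm E\{(r_1u_{k+1})^{70}e^{-r_1u_{k+1}}\}.$$
The level of $X_1$ is at most $\log(r_1H_0(\tau)/\xi_1)$. The variable in the second term is $\lesssim e^{-|\log r_1-k|}$. Hence (B2) implies
$$\sum_k(1+k)^3\nu_k<\infty.\tag{31}$$
Fix $\varepsilon>0$ and let $K=\lceil\varepsilon n^{1/4}\rceil$. Then
$$n\sum_{k\ge K}\nu_k=o(nK^{-3})=o(n^{1/4}).\tag{32}$$

By (32), there are $o_P(n^{1/4})$ failure times of level at least $K$. At the first failure time $t_1$ of level less than $K$, we have $S_{t_1}\le\sum_j\xi_j/u_K$. Since $\vartheta_t\le\log(S_t^-/S_t)$, the later $\vartheta_t$ sum to at most $\log(S_{t_1}/S_\tau)\le K+O_P(1)$. As $\varepsilon$ is arbitrary, $\sum\vartheta_t=o_P(n^{1/4})$.

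Formula (24) holds at every failure time that is not an atom, and gives $|\Psi_t-\Psi_t^*|\le4\vartheta_t\Xi_t$. By (27), the sum over these times is at most
$$4\Big(\sum\vartheta_t\Big)^{2/3}\Big(\sum\Xi_t^3\Big)^{1/3}=o_P(\sqrt n).$$

For the atoms, Lemma A.2, Hölder's inequality and (27) reduce the claim to
$$\sum_{t:\Delta_t>0}\mathrm E\psi_t=o(n^{1/4}).\tag{33}$$
Let $\Sigma_k$ be the part of this sum at level $k$. The numbers $\mathrm Em_t$ at level $k$ sum to at most $n\nu_k$, and $\psi_t\lesssim m_t$. Hence $\Sigma_k\lesssim n\nu_k$.

For a second bound, let
$$Y_k=\max_jr_ju_{k+1}1\{\xi_j\ge r_ju_{k+1}\},$$
so that $\mathrm EY_k^{70}\le n\nu_k$. At most one atom of level $k$ has $H_0(t-)\le u_{k+1}$, and it contributes at most $(2+n\nu_k)^{3/14}$. At every other atom of level $k$, we have $x_t^*\le Y_k\Delta_t/u_{k+1}$. By Hölder's inequality,
$$\mathrm E\psi_t\le\frac{\Delta_t}{u_{k+1}}(n\nu_k)^{1/70}(2+n\nu_k)^{3/14}.$$
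The $\Delta_t$ at level $k$ sum to at most $u_k$. With $s=1/70+3/14=8/35$, the two bounds give
$$\Sigma_k\lesssim\min\{n\nu_k,(n\nu_k)^s\}.$$

The levels $k\ge K$ are covered by (32). For the others, $s<1/4$, so Hölder's inequality and (31) give
$$\sum_{k<K}(n\nu_k)^s\lesssim n^s\Big(\sum_{k<K}(1+k)^{-3s/(1-s)}\Big)^{1-s}\lesssim n^sK^{1-4s}\lesssim\varepsilon^{1-4s}n^{1/4}$$
for large $n$. Letting $\varepsilon\to0$ proves (33). □

## REFERENCES

[1] Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

[2] Baer, B. R. (2026). Semiparametric efficient estimation of the Cox regression coefficient when there can be ties. arXiv:2608.11399.

[3] Bailey, K. R. (1984). Asymptotic equivalence between the Cox estimator and the general ML estimators of regression and survival parameters in the Cox model. *Ann. Statist.* **12** 730–736.

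[4] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22** 366–389.

[5] Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* **152** 53–99.

[6] Castillo, I. and van der Pas, S. (2021). Multiscale Bayesian survival analysis. *Ann. Statist.* **49** 3559–3582.

[7] Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

[8] De Blasi, P. and Hjort, N. L. (2009). The Bernstein–von Mises theorem in semiparametric competing risks models. *J. Statist. Plann. Inference* **139** 2316–2328.

[9] Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2** 183–201.

[10] Franssen, S. E. M. P. and van der Vaart, A. W. (2021). The Bernstein–von Mises theorem for the Pitman–Yor process of nonnegative type. arXiv:2102.06059.

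[11] Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.

[12] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

[13] Kalbfleisch, J. D. (1978). Non-parametric Bayesian analysis of survival time data. *J. Roy. Statist. Soc. Ser. B* **40** 214–221.

[14] Kalbfleisch, J. D. and Prentice, R. L. (1973). Marginal likelihoods based on Cox's regression and life model. *Biometrika* **60** 267–278.

[15] Kim, Y. (2006). The Bernstein–von Mises theorem for the proportional hazard model. *Ann. Statist.* **34** 1678–1700.

[16] Kim, Y. and Lee, J. (2003). Bayesian analysis of proportional hazard models. *Ann. Statist.* **31** 493–511.

[17] Kim, Y. and Lee, J. (2003). Bayesian bootstrap for proportional hazards models. *Ann. Statist.* **31** 1905–1922.

[18] Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* **32** 1492–1512.

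[19] Miller, J. W. (2019). Asymptotic normality, concentration, and coverage of generalized posteriors. arXiv:1907.09611.

[20] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

[21] Ning, B. Y.-C. and Castillo, I. (2024). Bayesian multiscale analysis of the Cox model. *Bernoulli* **30**(2).

[22] Prentice, R. L. and Gloeckler, L. A. (1978). Regression analysis of grouped survival data with application to breast cancer data. *Biometrics* **34** 57–67.

[23] Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

[24] Tsiatis, A. A. (1981). A large sample study of Cox's regression model. *Ann. Statist.* **9** 93–108.

[25] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
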